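\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ite}{\mathit{ite}}

\begin{document}
\title{Polynomial Formal Verification of Three Adder Circuits\\
from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbolic simulation builds a BDD for every internal signal of a circuit, so
small output BDDs do not guarantee fast verification. Drechsler showed that,
under the interleaved variable order, the whole computation is polynomial for
the Ripple Carry Adder, the Conditional Sum Adder and the logarithmic-depth
Carry Look Ahead Adder.

This paper derives his result from one inequality. Each cell of these circuits
reads two bundles $X$ and $Y$ of at most two wires, and the variables of $X$
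precede those of $Y$. Hence every signal of the cell has BDD size at most
$|X|+4|Y|$. The proof needs no BDD bound for addition and never determines what
an internal signal computes. A separate short argument gives $O(n^2)$ steps for
$n$-bit operands, if a table access counts as one step and the look ahead
network has linear size.
\end{abstract}

\section{Introduction}

A formal proof of correctness covers all inputs of a circuit, but it only helps
a designer if the tool finishes. For tools based on {\em Binary Decision
Diagrams} (BDDs) \cite{Bry86} this is hard to foresee, since an intermediate
BDD can be far larger than the final ones.

Drechsler \cite{PolyAdd} proved that the complete BDD construction is
polynomial for the {\em Ripple Carry Adder} (RCA), the {\em Conditional Sum
Adder} (CoSA) and the {\em Carry Look Ahead Adder} (CLA). Explicit run time
bounds followed in \cite{MD21a,MD21b}, and M\"uller and Drechsler \cite{MD26}
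recently gave machine-checked proofs. The proofs in \cite{PolyAdd,MD26} first
identify each signal between cells as a sum, carry, generate or propagate
function of a range of bits. They then bound the BDDs of these four families,
starting from estimates in \cite{Weg00} or by counting states. Signals inside
the cells need a further argument.

In this paper a single inequality, Lemma~\ref{le:stack}, replaces all three
steps. It shows from the wiring alone that, in the interleaved variable order,
a cell of the RCA adds at most 12 nodes, and that a cell of any of the three
adders multiplies the largest size by at most 5. Since the CoSA and the CLA
have logarithmic depth, the result of \cite{PolyAdd} follows. A supplement,
which this proof does not use, recovers the size bounds of \cite{PolyAdd},
covers prefix networks of any depth and sharpens the run time.

The construction behind the inequality, attaching one diagram below the
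terminals of another, is classical for tree-like circuits \cite{SWW96,Dre21}.
Its special case for an AND gate is used for the propagate function in
\cite{PolyAdd} and is the ``ordered conjunction lemma'' of \cite{MD26}. BDD
bounds that depend only on the wiring appear in \cite{Ber91,JS12}, and
polynomial verification of adders with altered gates is known from
\cite{SFD22}. The contribution here is the observation that the classical
construction, applied to pairs of wires, is the entire proof for all three
adders.

Section~\ref{se:not} fixes the notation and Section~\ref{se:circ} describes the
circuits. The proof is in Section~\ref{se:ver} and ends with
Theorem~\ref{th:fast}. Section~\ref{sub:sharp} is the supplement.

\section{Notation and Definition}\label{se:not}

\subsection{Adder Function}

The inputs are a carry $c_{-1}$ and the pairs $I_i=(a_i,b_i)$ for $0\le i<n$.
The outputs $s_0,\dots,s_{n-1},c_{n-1}$ are specified by
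\begin{equation}\label{eq:add}
\begin{aligned}
c_i&=a_ib_i+(a_i+b_i)\,c_{i-1},\\
s_i&=a_i\oplus b_i\oplus c_{i-1},
\end{aligned}
\end{equation}
where $+$ between Boolean values is OR. We always use the {\em interleaved
order}
\[
c_{-1},\,a_0,\,b_0,\,\dots,\,a_{n-1},\,b_{n-1}.
\]

\subsection{Binary Decision Diagrams}

Let $X$ be a function of the input variables, not necessarily Boolean-valued.
A {\em diagram} for $X$ is a rooted acyclic graph in which each inner node
tests a variable and has a 0-successor and a 1-successor. On every path the
tested variables strictly increase in the order, and every assignment leads to
a terminal labeled with its value under $X$. Terminals with equal labels are
identified.

The {\em size} $|X|$ is the least number of inner nodes of a diagram for $X$. A
smallest diagram tests only variables on which $X$ depends, since the tests of
any other variable can be bypassed. For a Boolean function the smallest diagram
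is unique and is its BDD \cite{Bry86}.

\begin{example}
Constants have size $0$, and $|c_{-1}|=1$. The pair $I_i$ has size $3$, with
one test of $a_i$ and two tests of $b_i$.
\end{example}

BDDs are combined by $\ite(F,G,H)=FG+\overline{F}H$ \cite{Bry86,BRB90}. The
algorithm returns at once if $F$ is constant. Otherwise it recurses on the two
cofactors of $(F,G,H)$ with respect to the first variable on which this triple
depends. Every result is stored in a table, so no triple is expanded twice.
Since the arguments are always nodes of the three given BDDs, the number of
steps is
\begin{equation}\label{eq:ite}
O\big((|F|+2)(|G|+2)(|H|+2)\big).
\end{equation}
A table access counts as one step. Implementing the tables by balanced search
trees costs a logarithmic factor, so polynomiality does not depend on this
convention.

\subsection{Symbolic Simulation}

{\em Symbolic simulation} computes the BDD of each gate from those of its
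inputs, in topological order. Gates have bounded fan-in, and each takes a
constant number of $\ite$ operations. The space used is bounded by the time.

The specification (\ref{eq:add}) is itself an RCA. To verify an adder, one
simulates both circuits and checks that corresponding outputs have the same
BDD. It therefore suffices to bound the time for symbolic simulation.

\section{Circuit Realization}\label{se:circ}

A {\em bundle} is a tuple of one or two signals, regarded as a function of the
input variables. It takes at most four values. We write $X\prec Y$ if every
variable on which $X$ depends precedes every variable on which $Y$ depends.

Call a circuit {\em ordered} if it is divided into {\em cells} of $O(1)$ gates,
each of which reads just two bundles $X\prec Y$. Each of the two is a constant,
$c_{-1}$, some $I_i$, or a bundle produced by one earlier cell. The {\em depth}
is the length of the longest sequence of cells in which each feeds the next. We
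now recall the adders of \cite{PolyAdd} and name $X$ and $Y$ for every cell,
which shows that they are ordered.

\subsection{Ripple Carry Adder}

There are $n$ cells. Cell $i$ is a full adder, which evaluates (\ref{eq:add})
from $X=c_{i-1}$ and $Y=I_i$.

\subsection{Conditional Sum Adder}

The CoSA \cite{Skl60} for one bit position is a full adder. A longer block of
positions is split into a lower and an upper half. The lower half is added with
the carry-in of the block, and the upper half is added twice, with carry-in $0$
and $1$. For each output of the upper half, a multiplexer controlled by the
carry-out of the lower half selects one of the two results.

Each block of the recursion thus occurs in at most two versions: with carry-in
$c_{-1}$ if it contains position $0$, and with carry-in $0$ and $1$ otherwise.
Corresponding outputs of the versions form a bundle, and corresponding full
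adders or multiplexers form a cell.
\begin{itemize}
\item A full adder cell reads $X=c_{-1}$ or the constant $X=(0,1)$, and
$Y=I_i$.
\item A multiplexer cell reads the carry-out bundle $X$ of a lower half and one
output bundle $Y$ of the upper half. Here $X\prec Y$, because $Y$ is wired only
to the positions of the upper half, and $X$ only to earlier variables.
\end{itemize}
With each version built once, there are $O(n\log n)$ cells and the depth is at
most $\lceil\log_2n\rceil+1$. If the recursion is unfolded without sharing,
there are $O(n^{\log_23})$ gates, each a copy of a gate above with the same
input functions. Our bounds on the time per gate then apply unchanged.

\subsection{Carry Look Ahead Adder}

The CLA computes bundles $Q_{j,i}=(g_{j,i},p_{j,i})$, each wired only to
$I_i,\dots,I_j$. It has four kinds of cells.
\begin{itemize}
\item An input cell reads a constant $X$ and $Y=I_i$, and produces
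$Q_{i,i}=(a_ib_i,\ a_i\oplus b_i)$.
\item A prefix cell reads $X=Q_{k,i}$ and $Y=Q_{j,k+1}$, where $i\le k<j$, and
produces
\[
Q_{j,i}=(g_{j,k+1}+g_{k,i}\,p_{j,k+1},\ \ p_{k,i}\,p_{j,k+1}).
\]
\item A carry cell reads $X=c_{-1}$ and $Y=Q_{i,0}$, and produces
$c_i=g_{i,0}+p_{i,0}\,c_{-1}$.
\item A sum cell reads $X=c_{i-1}$ and $Y=I_i$, and produces $s_i$.
\end{itemize}
The prefix cells form a network that supplies all $Q_{i,0}$. As in
\cite{PolyAdd}, the term CLA refers to a network with $O(n)$ cells and depth
$O(\log n)$ (see \cite{LF80}), unless stated otherwise.

\section{Polynomial Verification}\label{se:ver}

\begin{lemma}\label{le:stack}
For bundles $X\prec Y$ and any map $\varphi$,
\[
|\varphi(X,Y)|\le|X|+4|Y|.
\]
\end{lemma}
\begin{proof}
Take smallest diagrams for $X$ and $Y$. Replace each of the at most four
terminals $v$ of the first by a copy of the second, and in this copy relabel
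each terminal $w$ as $\varphi(v,w)$. The result computes $\varphi(X,Y)$, and it
respects the variable order because $X\prec Y$.
\end{proof}

Everything computed in a cell is a function of its inputs $(X,Y)$. So the lemma
bounds the bundles that the cell produces, and also all operands of its $\ite$
operations. By (\ref{eq:ite}), each gate of the cell takes time polynomial in
$|X|$ and $|Y|$. It remains to see that the bundles have polynomial size.

\subsection{Ripple Carry Adder}

Since $|I_i|=3$, Lemma~\ref{le:stack} gives $|c_i|\le|c_{i-1}|+12$. Hence every
bundle read by a cell has size at most $12n+1$. This proves:

\begin{theorem}\label{th:rca}
In the interleaved order, symbolic simulation of the RCA takes polynomial time
and space.
\end{theorem}

\subsection{Conditional Sum Adder and Carry Look Ahead Adder}

The constants, $c_{-1}$ and the $I_i$ have size at most $3$. By
Lemma~\ref{le:stack}, a cell that reads bundles of size at most $S$ produces
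bundles of size at most $5S$. In an ordered circuit of depth $d$, all these
bundles therefore have size at most $3\cdot5^d$, which is polynomial for
$d=O(\log n)$. This proves:

\begin{theorem}\label{th:fast}
In the interleaved order, symbolic simulation takes polynomial time and space
for ordered circuits with polynomially many cells and depth $O(\log n)$. In
particular, this holds for the CoSA and the CLA.
\end{theorem}

Theorems~\ref{th:rca} and \ref{th:fast} give the main result of \cite{PolyAdd}
(Theorems 2--4 there), so its proof is complete.

\begin{remark}
The argument has not used that the circuits add. It applies equally if any
number of cells contain wrong gates, provided the cells keep their bounded size
and the wiring between them is unchanged (compare \cite{SFD22}).
\end{remark}

\subsection{Sharper Bounds}\label{sub:sharp}

Two refinements lower the degree of the polynomial. The first is the usual
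analysis of $\ite$, restricted to the triples that are actually reached.

\begin{lemma}\label{le:time}
A cell that reads bundles $X\prec Y$ is simulated in $O(|X|+|Y|+1)$ steps.
\end{lemma}
\begin{proof}
Consider one of its $O(1)$ operations $\ite(F,G,H)$. The triple $(F,G,H)$ is a
function of $(X,Y)$, so by Lemma~\ref{le:stack} it has a diagram $D$ with at
most $|X|+4|Y|$ inner nodes. The argument of each recursive call arises from
$(F,G,H)$ by fixing an initial segment of the variables, where variables
skipped by the recursion may be fixed arbitrarily. This partial assignment
leads in $D$ to a node that computes exactly that argument. So at most
$|X|+4|Y|$ different non-constant triples occur. Each is expanded at most once,
into two calls.
\end{proof}

The second refinement uses what the adders compute. A {\em chain} of length
$\ell$ starts with a constant bundle or $c_{-1}$, and updates the current
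bundle $Z$ to a bundle $\varphi_t(Z,I_t)$ for $\ell$ consecutive positions $t$
in increasing order. By Lemma~\ref{le:stack} its result has size at most
$12\ell+1$. Size depends only on the function, so the same bound holds for
every bundle that {\em could} be computed by such a chain.

\begin{theorem}\label{th:quad}
Use the interleaved order and count a table access as one step. With the
correct cells of Section~\ref{se:circ}, symbolic simulation of the RCA, the
CoSA and the CLA takes $O(n^2)$ steps. For a CLA over an arbitrary network of
$m$ prefix cells, of any depth, it takes $O(n(n+m))$ steps.
\end{theorem}
\begin{proof}
Every bundle read by a cell can be computed by a chain over the positions to
which it is wired. For the RCA this is the definition.

In the CoSA each multiplexer selects the result for the actual carry, so by
induction each version of a block is an adder. An output bundle is therefore
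obtained by running (\ref{eq:add}) for the at most two carry-ins side by side.

In the CLA the prefix operation is associative: for three pairs $(g,p)$,
$(g',p')$, $(g'',p'')$ listed from low to high, both bracketings give
$(g''+g'p''+gp'p'',\ pp'p'')$. Hence $Q_{j,i}$ is obtained from $(0,1)$ by
appending $Q_{i,i},\dots,Q_{j,j}$ one at a time. This also gives
$c_i=g_{i,i}+p_{i,i}\,c_{i-1}$, which is a chain for the carries.

By Lemma~\ref{le:time}, a cell wired to $\ell$ positions now costs $O(\ell)$
steps. The RCA has $n$ cells and the CLA has $3n+m$, which gives their bounds.
A block of length $\ell$ in the CoSA has $O(\ell)$ multiplexers. Even without
sharing, the total cost thus satisfies
$T(\ell)\le3\,T(\lceil\ell/2\rceil)+O(\ell^2)$, and so $T(n)=O(n^2)$.
\end{proof}

For comparison, \cite{MD26} charges every operation the full product
(\ref{eq:ite}) and obtains $O(n^2)$ for the RCA, $O(n^4)$ for the CoSA and
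$O(n^2(n+m))$ for the CLA. The step counts measured there grow about
quadratically, in agreement with Theorem~\ref{th:quad}.

\begin{remark}
The construction of Lemma~\ref{le:stack} also yields the explicit sizes in
\cite{PolyAdd}. To pass from $c_{i-1}$ to $c_i$, attach $a_ib_i$ and $a_i+b_i$,
which have three inner nodes together. For $s_i$, attach $a_i\oplus b_i$ and
its complement, which have four. So $|c_i|\le3i+4$ and $|s_i|\le3i+5$, or
$3i+6$ and $3i+7$ with the terminals. Likewise, each further position adds at
most three nodes to $g$ and to $p$, so $|g_{j,i}|\le3(j-i)+2$ and
$|p_{j,i}|\le3(j-i+1)$.
\end{remark}

\section{Conclusion}

In the interleaved order, polynomial verification of the RCA, the CoSA and the
CLA follows from the inequality $|\varphi(X,Y)|\le|X|+4|Y|$ for bundles
$X\prec Y$. Sizes grow by a constant per cell in the slow adder, and by a
constant factor on each of logarithmically many levels in the fast ones.
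Properties of addition enter only in the sharper bounds.

The lemma extends to bundles of $w$ wires, with $2^w$ in place of $4$. A
natural next step is to determine which other data path circuits can be divided
into cells of this kind.

\begin{thebibliography}{10}

\bibitem{Bry86}
R.~E. Bryant, ``Graph-based algorithms for Boolean function manipulation,''
\emph{IEEE Trans. on Computers}, vol.~35, no.~8, pp. 677--691, 1986.

\bibitem{PolyAdd}
R.~Drechsler, ``PolyAdd: Polynomial formal verification of adder circuits,'' in
\emph{DDECS}, 2021, pp. 99--104. arXiv:2009.03242.

\bibitem{MD21a}
A.~Mahzoon and R.~Drechsler, ``Late breaking results: Polynomial formal
verification of fast adders,'' in \emph{Design Automation Conf.}, 2021, pp.
1376--1377.

\bibitem{MD21b}
A.~Mahzoon and R.~Drechsler, ``Polynomial formal verification of prefix
adders,'' in \emph{Asian Test Symp.}, 2021, pp. 85--90.

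\bibitem{MD26}
L.~M\"uller and R.~Drechsler, ``Machine-checked polynomial formal verification:
Tighter adder bounds with AI-written Lean proofs,'' arXiv:2612.30879, 2026.

\bibitem{Weg00}
I.~Wegener, \emph{Branching Programs and Binary Decision Diagrams}. SIAM, 2000.

\bibitem{SWW96}
M.~Sauerhoff, I.~Wegener, and R.~Werchner, ``Optimal ordered binary decision
diagrams for tree-like circuits,'' ECCC Report TR96-022, 1996.

\bibitem{Dre21}
R.~Drechsler, ``Polynomial circuit verification using BDDs,'' arXiv:2104.03024,
2021.

\bibitem{Ber91}
C.~L. Berman, ``Circuit width, register allocation, and ordered binary decision
diagrams,'' \emph{IEEE Trans. on CAD}, vol.~10, no.~8, pp. 1059--1066, 1991.

\bibitem{JS12}
A.~Jha and D.~Suciu, ``On the tractability of query compilation and bounded
treewidth,'' in \emph{Int'l Conf. on Database Theory}, 2012.

\bibitem{SFD22}
M.~Schnieber, S.~Froehlich, and R.~Drechsler, ``Polynomial formal verification
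of approximate adders,'' in \emph{Euromicro Conf. on Digital System Design},
2022.

\bibitem{BRB90}
K.~S. Brace, R.~L. Rudell, and R.~E. Bryant, ``Efficient implementation of a
BDD package,'' in \emph{Design Automation Conf.}, 1990, pp. 40--45.

\bibitem{Skl60}
J.~Sklansky, ``Conditional-sum addition logic,'' \emph{IRE Trans. on Electronic
Computers}, vol. EC-9, no.~2, pp. 226--231, 1960.

\bibitem{LF80}
R.~E. Ladner and M.~J. Fischer, ``Parallel prefix computation,'' \emph{Journal
of the ACM}, vol.~27, no.~4, pp. 831--838, 1980.

\end{thebibliography}

\end{document}
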